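\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}:\par}

\begin{document}
\title{Exact Limits of Gaussian Identification With Secret Binding at Positive Identification Rates Under Small Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian biometric identification system with chosen secrets and noisy enrollment. An adversary knows the bio-data, the secrets, the database and the noisy probe, and may add to the probe any vector of energy at most $nD$. The decoder must still return one identity and one secret. For every $r>0$ and all sufficiently small $D>0$, we determine exactly the part of the capacity region of identification, secrecy, template, and privacy-leakage rates in which the identification rate exceeds $r$. There, a rate of Gilbert--Varshamov type is optimal among all encoders and decoders. When the template and privacy-leakage rates are unconstrained, we drop the smallness of $D$, and obtain the identification capacity and an explicit segment of the boundary between identification and secrecy rates. Identification rates near zero remain open.
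\end{abstract}

\section{Introduction}

A biometric identification system (BIS) keeps one template for each enrolled individual and later decides, from a new scan called the probe, which individual is present. Willems et al.\ \cite{willems} found the largest exponential growth rate of the population. Tuncel \cite{tuncel} added a constraint on the template size. Ignatenko and Willems \cite{itw} attached a secret to each individual and bounded the privacy-leakage, and G\"unl\"u and Kramer \cite{onur} treated noisy enrollment for one individual. Yachongka and Yagi \cite{vy} combined these features and found the region of four rates for the BIS with chosen secrets (CS-BIS). Its Gaussian form is due to Yachongka, Yagi, and Oohama \cite{yyo}.

In these works the probe is affected by random noise only. However, recognition systems can be defeated by small, deliberately chosen modifications \cite{sharif}, and secret binding was originally designed for worst-case errors \cite{jw}. Such errors usually put exact rates out of reach. For communication against an adversary who sees everything, the Euclidean capacity is a sphere-packing problem, and the Gilbert--Varshamov (GV) rate of random codes does not meet the known upper bounds \cite{blachman,zvjs}. Exact answers are known when the adversary's view is noisy enough or the decoder may output a list \cite{zvjs}. They are also known for similarity queries on compressed data \cite{ayz,icw}, which involve a one-sided test and no secrets.

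We study the Gaussian CS-BIS under the following conditions:
\begin{enumerate}
\item the adversary knows everything, including the realized noise;
\item the decoder outputs a single identity and a single secret;
\item the encoder and decoder share no hidden key.
\end{enumerate}
Theorem~\ref{th1} shows that a GV-type region is exact at identification rates above any given $r>0$, once the adversary's budget is below a positive constant that depends on $r$ and the two channels. Theorem~\ref{th2} covers larger budgets when template size and privacy-leakage are unconstrained. We know of no earlier exact region for this system under such an adversary.

The designer cannot choose the population, but does choose the quantizer and the code that carries the secrets. The converse must therefore show that no structure in them packs better than a random code. We plant two correlated individuals in the database in a way that the decoder cannot notice, and show that their probes are too close to be separated. The main tool is a comparison lemma. It bounds the squared conditional means created by an arbitrary encoder by $\lambda$ times their values for a Gaussian test channel. The excess $\lambda-1$ is at most proportional to the rate that the encoder already loses without an adversary. For a small budget this loss outweighs any gain.

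Several ingredients are borrowed. Rates defined by confusable pairs of codewords appear in Csisz\'ar and K\"orner \cite{ck}. Transport lower bounds on adversarial error are due, for two classes, to Bhagoji et al.\ \cite{bcm}. We bound transport by integrating a velocity, as Otto and Villani do \cite{ov}. We also use Rankin's bound \cite{rankin} and the inequalities of Costa \cite{costa} and Stam \cite{stam}.

Sect.~\ref{sec2} sets up the model and Sect.~\ref{sec3} states the results. Sects.~\ref{sec4} and \ref{sec5} contain the proofs, and Sect.~\ref{sec6} lists what is left open.

\section{Notation and Model Descriptions}\label{sec2}

\subsection{Notation}
Logarithms are natural, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. By \emph{Gaussian vectors} we mean centered, jointly Gaussian vectors in $\mathbb R^n$ whose $n$ coordinate tuples are i.i.d. Their covariance per coordinate is $\cov(T,T')$. Variances, orthogonality and projections of Gaussian vectors refer to this inner product. A Gaussian vector is \emph{standard} if its variance is one, and \emph{fresh} if it is independent of everything introduced before it.

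For a finite random variable (RV) $\Theta$, the information density is $\imath(\Theta;T)=\log(P(\Theta|T)/P(\Theta))$. Markov's inequality gives
\begin{equation}
\Pr\{\imath(\Theta;T)>\imath(\Theta;T,T')+u\}\le e^{-u},\label{dp}
\end{equation}
and the same holds conditionally on another RV.

\subsection{Model Descriptions}
The source and channels are those of \cite{yyo}. Fix $0<\rho_1,\rho_2<1$ and put $\rho=\rho_1\rho_2$.

\medskip\noindent(I) \emph{Enrollment Phase}:

Individual $i\in[1,M_I]$ has a standard Gaussian bio-data vector $X_i$ and an independent secret $S(i)$, uniform on $[1,M_S]$. The enrollment scan is $Y_i=\rho_1X_i+\sqrt{1-\rho_1^2}\,N_i$, with $N_i$ fresh and standard. The database stores $J(i)=f(Y_i,S(i))\in[1,M_J]$ at position $i$. As in \cite{vy}, individuals are independent and all are enrolled with the same encoder $f$. We allow $f$ to use independent private randomness at each enrollment.

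\medskip\noindent(II) \emph{Identification Phase}:

Individual $w$ produces the probe $Z=\rho_2X_w+\sqrt{1-\rho_2^2}\,N$, with $N$ fresh and standard. The adversary replaces it by $Z+e$, where $\|e\|^2\le nD$. From $Z+e$ and the database $\boldsymbol J$, a decoder $g$ estimates $(w,S(w))$. The error probability is
\[
\epsilon_n=\max_w\Pr\{\exists e:\ \|e\|^2\le nD,\ g(Z+e,\boldsymbol J)\ne(w,S(w))\}.
\]

\begin{remark}
The quantifier over $e$ is inside the probability, so $e$ may depend on every RV in the system. No prior on $w$ is assumed.
\end{remark}

\section{Definitions and Main Results}\label{sec3}

\begin{definition}
A tuple $(R_I,R_S,R_J,R_L)\in[0,\infty)^4$ is achievable with budget $D$ if some sequence of systems satisfies $\epsilon_n\to0$ and
\begin{gather*}
\tfrac1n\log M_I\to R_I,\qquad \tfrac1n\log M_S\to R_S,\qquad \limsup\tfrac1n\log M_J\le R_J,\\
\limsup\tfrac1nI(X_i;J(i))\le R_L,\qquad \tfrac1nI(S(i);J(i))\to0 .
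\end{gather*}
The capacity region $\mathcal R(D)$ is the closure of the set of these tuples.
\end{definition}

For $0\le p<1$ define
\begin{align}
\Gamma(p,D)&=\min\Big\{q^2+\frac{(\kappa-pq)^2}{1-p^2}:\ \kappa\le1,\ q\ge p-\sqrt{2D(1-\kappa)}\Big\},\label{Gamma}\\
G(p,D)&=-\tfrac12\log(1-\Gamma(p,D)).\nonumber
\end{align}
Here $p$ is the correlation between the probe $Z$ and the correct codeword $U$. A competing codeword $U'$ has correlation $q$ with $Z$ and $\kappa$ with $U$. The constraint says that the adversary can push $Z$ to the bisector of $U$ and $U'$. The objective is the variance of the projection of $U'$ on $(U,Z)$, so $G$ is the least Gaussian value of $I(U';U,Z)$ per coordinate.

\begin{theorem}\label{th1}
Let
\begin{align*}
\mathcal A(D)=\{(R_I,R_S,R_J,R_L):\ &R_I+R_S\le G(\rho\sqrt\theta,D),\\
&R_J\ge-\tfrac12\log(1-\theta),\\
&R_L\ge-\tfrac12\log(1-\rho_1^2\theta)-R_S,\\
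&R_I\ge0,\ R_S\ge0\ \text{ for some }0\le\theta<1\}.
\end{align*}
Then $\mathcal A(D)\subseteq\mathcal R(D)$ for every $D\ge0$. For every $r>0$ there is $D_0=D_0(r,\rho_1,\rho_2)>0$ such that
\[
\mathcal R(D)\cap\{R_I>r\}=\mathcal A(D)\cap\{R_I>r\}\qquad\text{for all }0<D<D_0 .
\]
\end{theorem}

\begin{theorem}\label{th2}
Let $0<D<\rho^2/2$, and put $\Gamma=\Gamma(\rho,D)$, $C=G(\rho,D)$ and $\tau=\arccos\sqrt\Gamma-\arccos\rho$. Leave $R_J$ and $R_L$ unconstrained. The supremum of the achievable $R_I$ is $C$. If $0<R_I<C$ and
\begin{equation}
\big(1-e^{-2(C-R_I)}\big)\sin^2\tau<2D\Gamma,\label{cond}
\end{equation}
then the supremum of the $R_S$ achievable with this $R_I$ is $C-R_I$.
\end{theorem}

For example, let $\rho=0.9$ and $D=0.01$. The identification capacity falls from about $0.830$ to about $0.575$ nats, and \eqref{cond} holds for $R_I$ above about $0.061$.

\begin{remark}
Since $G(p,0)=-\frac12\log(1-p^2)$, the region $\mathcal A(0)$ is the chosen-secret region of \cite[Theorem 1]{yyo}. To see this, decrease $\theta$ until the first constraint is tight. As $p\to1$ with $0<D<1/2$, $G(p,D)$ tends to $-\frac12\log(4D(1-D))$. This is the GV rate of spherical codes with minimum distance $2\sqrt{nD}$.
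\end{remark}

\begin{remark}
Without the privacy constraint, the problem depends on $\rho_1,\rho_2$ only through $\rho$. The resulting statements on $(R_I,R_S,R_J)$ therefore also hold for $\rho_2=1$ and $\rho_1<1$. In that case all probe errors are adversarial and the enrollment noise is the only random noise.
\end{remark}

The proofs use these properties of \eqref{Gamma}.

\begin{lemma}\label{lemG}
We have $\Gamma(p,D)\le p^2$. For $p,p'\le\rho$ and $D,D'\le1$,
\begin{equation}
|G(p,D)-G(p',D')|\le c_0\big(|p-p'|+|\sqrt D-\sqrt{D'}|\big),\label{lip}
\end{equation}
where $c_0$ depends only on $\rho$. If $2D\ge p^2$, then $G(p,D)=0$. If $2D<p^2$, every minimizer satisfies
\[
0\le p-q\le\sqrt{2D},\qquad 0\le\kappa\le pq,\qquad(\kappa-pq)^2\le3\sqrt D .
\]
\end{lemma}
\noindent(Proof)\quad The point $(q,\kappa)=(p,p^2)$ is feasible, and so is $(0,0)$ when $2D\ge p^2$. The objective also equals $\kappa^2+(q-p\kappa)^2/(1-p^2)$, so minimizers lie in $[-p,p]^2$. A minimizer for $(p,D)$ becomes feasible for $(p',D')$ when $q$ is raised by $|p-p'|+2|\sqrt D-\sqrt{D'}|$. This gives \eqref{lip}.

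Let $2D<p^2$. If $\kappa>pq$, replacing $\kappa$ by $pq$ keeps feasibility and lowers the objective. If $\kappa<0$, the constraint gives $q-p\kappa>p-\sqrt{2D}$, so the point $(p-\sqrt{2D},0)$ is better. Finally, $(\kappa-pq)^2\le p^2-q^2\le2\sqrt{2D}$.\qed

\section{Proof of Theorem \ref{th1}}\label{sec4}

\subsection{Achievability (Direct) Part}

\step{Overview}
We quantize, bin and mask the secret as in \cite{itw,vy}, using a spherical codebook and a nearest-codeword decoder.

\step{Parameter Settings}
Fix $\theta\in(0,1)$ and $p=\rho\sqrt\theta$, and let $R_I+R_S<G=G(p,D)$. The other points of $\mathcal A(D)$ follow by closure, or are trivial because $R_I=R_S=0$. Put $R_Q=-\frac12\log(1-\theta)$, so that $R_Q>G$. Set $M_I=\lceil e^{nR_I}\rceil$, $M_S=\lceil e^{nR_S}\rceil$, $M_B=\lceil e^{n(R_Q-R_S)}\rceil$ and $M_J=M_BM_S$.

\step{Random Code Generation, Encoding, and Decoding}
Draw codewords $u(b,k)$, for $b\in[1,M_B]$ and $k\in[1,M_S]$, independently and uniformly on the sphere of radius $\sqrt n$. The encoder finds the pair $(b_i,k_i)$ maximizing $\langle Y_i,u(b,k)\rangle$. It stores $J(i)=(b_i,k_i\oplus S(i))$, with addition modulo $M_S$. The decoder finds the pair $(i,k)$ maximizing $\langle Z+e,u(b_i,k)\rangle$ and removes the mask. Ties count as errors.

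\step{Analysis of Error Probability}
Let $U$ be the codeword of the presented individual. A cap of cosine $c>0$ has normalized measure $(1-c^2)^{n/2}e^{o(n)}$. Hence $\langle Y_w,U\rangle/n\to\sqrt\theta$ and $\langle Z,U\rangle/n\to p$ in probability and in mean.

Call $u'$ \emph{dangerous} if $\langle Z,U-u'\rangle\le\sqrt{nD}\,\|U-u'\|$. Only dangerous codewords can tie with or beat $U$ after a perturbation. By \eqref{Gamma}, for typical $(U,Z)$, the projection of a dangerous $u'$ on the plane spanned by $U$ and $Z$ has squared length at least $n(\Gamma(p,D)-o(1))$. For a uniform $u'$, this squared length exceeds $nv$ with probability $(1-v)^{(n-2)/2}$.

Given $Y_w$, $Z$, $U$ and the index of $U$, each other codeword is uniform on a set of measure at least $1/2$. It is therefore dangerous with probability at most $e^{-n(G-o(1))}$.

Fix $\varepsilon>0$. Say that enrollment $i$ fails if its codeword lies outside the cap of measure $e^{-n(R_Q-\varepsilon)}$ around $Y_i$. This has probability at most $\exp(-e^{n\varepsilon})$, so with high probability no enrollment fails. For a fixed codebook, an individual falls in a given bin without failure with probability at most $M_Se^{-n(R_Q-\varepsilon)}$. The average error probability is thus at most
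\[
o(1)+M_Se^{-n(G-o(1))}+M_IM_Se^{-n(R_Q-\varepsilon)}\big(1+M_Je^{-n(G-o(1))}\big).
\]
The second term covers the bin of $w$. The third covers the bins of the other individuals, and its summand $1$ accounts for $U$ itself. The bound vanishes for small $\varepsilon$, and by symmetry it applies to all $w$ at once.

\step{Analyses of Secrecy-Leakage and Privacy-Leakage}
For each codebook, the Gaussian rate-distortion bound gives $H(b_i,k_i)\ge-\frac n2\log(1-c^2)$, where $c=\E\langle Y_i,u(b_i,k_i)\rangle/n$. So the nonnegative gap $\log M_J-H(b_i,k_i)$ has mean $o(n)$. Choose codebooks for which this gap is $o(n)$ and $\epsilon_n\to0$. Then
\[
I(S(i);J(i))\le\log M_J-H(b_i,k_i)=o(n).
\]
The masked secret is independent of $(X_i,b_i)$, so
\begin{align*}
I(X_i;J(i))&=I(X_i;b_i,k_i)-H(k_i|b_i)+H(k_i|b_i,X_i)\\
&\le-\tfrac n2\log(1-\rho_1^2\theta)-nR_S+o(n).
\end{align*}
The first term is bounded by the conditional entropy power inequality and $I(Y_i;b_i,k_i)\le\log M_J$. The second is bounded by the choice of codebook. The third is $o(n)$ by Fano's inequality, since $k_i$ is decodable from $b_i$ and a probe.\qed

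\subsection{Converse Part}

Fix $D>0$, an achievable tuple with $R_I>0$, and a corresponding sequence of systems. Write $(X,Y,Z,S,J)$ for the RVs of individual $1$. Lemmas~\ref{lemS}--\ref{lemC} hold for every $D>0$.

For a given database, let $\Omega(i,s)$ be the closure of the set of $z$ that are decoded as $(i,s)$ under every admissible perturbation. Distinct sets $\Omega(i,s)$ are at distance at least $2\sqrt{nD}$, since otherwise a midpoint would be decoded in two ways. Put
\[
h_{i,s}(z)=\min\{\operatorname{dist}(z,\Omega(i,s)),\,2\sqrt{nD}\}.
\]
This function is $1$-Lipschitz. It vanishes on $\Omega(i,s)$ and equals $2\sqrt{nD}$ on each of the other sets.

For RVs $\zeta_n$ and events $E_n$, we write ``$\zeta\lesssim a$ on $E$'' if
\[
\E[(\zeta_n-a-\varepsilon)^+1_{E_n}]=O(n^{-1/2})\quad\text{for every }\varepsilon>0,
\]
and $\zeta\approx a$ if also $-\zeta\lesssim-a$. By Jensen's inequality, these relations are preserved by conditional expectation given any RV that determines $E$.

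\step{Scores and Information Profiles}
Let $T$ be a standard Gaussian vector and $(N_u)$ a fresh Brownian motion. For $0<t<1$, the observation of $T$ at \emph{level} $t$ is
\[
T(t)=\frac{uT+N_u}{\sqrt{u(1+u)}},\qquad u=\frac t{1-t}.
\]
It is standard and has covariance $\sqrt t$ with $T$. Level $1$ means $T$ itself and level $0$ means no observation. Jointly with $(Y,J,S)$, the vector $Z$ has the law of $Y(t_0)$ and $X$ has the law of $Y(t_1)$, where
\[
t_0=\rho^2<t_1=\rho_1^2 .
\]
For a finite RV $\Theta$, the \emph{score} $\sigma_t^\Theta$ is the gradient of $z\mapsto\log P(\Theta|T(t)=z)$ at $z=T(t)$.

\begin{lemma}\label{lemS}
For $0<t<t'<1$,
\begin{align}
\sigma_t^\Theta&=\E\Big[\frac{\sqrt t}{1-t}\big(T-\sqrt t\,T(t)\big)\,\Big|\,T(t),\Theta\Big],\label{s1}\\
\sigma_t^\Theta/\sqrt t&=\E\big[\sigma_{t'}^\Theta/\sqrt{t'}\,\big|\,T(t),\Theta\big].\label{s2}
\end{align}
For $0\le t<t'\le1$,
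\begin{equation}
\imath(\Theta;T(t'))-\imath(\Theta;T(t))=\int_t^{t'}\frac{\|\sigma_x^\Theta\|^2}{2x}\,dx+\mathcal N,\qquad\E\mathcal N^2\le2I(\Theta;T).\label{s3}
\end{equation}
\end{lemma}
\noindent(Proof)\quad Write $P(\Theta|T(t)=z)$ as a Gaussian average of $P(\Theta|T=\cdot)$ and differentiate the kernel to get \eqref{s1}. Write it as a Gaussian average of $P(\Theta|T(t')=\cdot)$ and differentiate that function to get \eqref{s2}.

The likelihood-ratio formula for signals in white noise \cite{kailath} (see also \cite{vw}) states that
\[
\imath(\Theta;T(t))=\int_0^u\langle b_v,d\widetilde N_v\rangle+\frac12\int_0^u\|b_v\|^2dv .
\]
Here $\widetilde N$ is the innovation Brownian motion given $\Theta$, and $b_u=\E[T|T(t),\Theta]-\E[T|T(t)]=(1-t)\sigma^\Theta_t/\sqrt t$. A change of variable and the It\^o isometry give \eqref{s3}. The case $t'=1$ follows by martingale convergence.\qed

\medskip
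Below, $\Theta$ always takes $e^{O(n)}$ values, so $\mathcal N/n\approx0$. Equation \eqref{s1} also shows that
\begin{equation}
\E[\sigma_t^\Theta|T(t)]=0,\qquad\operatorname{Cov}(\sigma_t^\Theta|T(t))\preceq\frac t{1-t}I_n,\qquad\frac{\|\sigma_t^\Theta\|^2}n\lesssim\frac t{1-t}.\label{s4}
\end{equation}

An arbitrary encoder may behave differently on different inputs. The next lemma selects an event on which it behaves in one way.

\begin{lemma}\label{lemP}
Along a subsequence there are events $B$, determined by $(Y,J,S)$, whose probabilities $\mu_n$ satisfy
\begin{equation}
\mu_n\ge n^{-1/8},\qquad\epsilon_n=o(\mu_n^4),\qquad\E|\imath(S;J)|=o(n\mu_n),\label{mu}
\end{equation}
and continuous nondecreasing functions $\Phi,\Psi$ on $[0,1)$, vanishing at $0$, with the following properties. Put $L=(J,S,1_B)$ and $\tilde J=(J,1_B)$.
\begin{enumerate}
\item[(a)] On $B$, $\imath(L;Y(t))/n\approx\Phi(t)$ and $\imath(\tilde J;Y(t))/n\approx\Psi(t)$. The same holds with $1_B$ removed from $L$ and $\tilde J$.
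\item[(b)] Both functions have slope at most $1/(2(1-t))$. Moreover $\Phi\le R_J$, $\Phi(t_1)\le R_L+R_S$, and $\Psi(t_0)\ge R_I$.
\item[(c)] The function $e^{-2\Phi}$ is concave.
\item[(d)] On $B$, $\|\sigma_t^L\|^2/n\lesssim2t\Phi'(t)$, where $\Phi'$ is the right derivative.
\item[(e)] $\E[\|\sigma_t^{\tilde J}\|^2|B]\ge n(e^{2\Psi(t)}-1)-o(n)$.
\end{enumerate}
\end{lemma}
\noindent(Proof)\quad (a) For $\Theta=(J,S)$ or $\Theta=J$, let $\iota_\Theta(t)=\frac1n\E[\imath(\Theta;Y(t))|Y,J,S]$. By the Gaussian Poincar\'e inequality and \eqref{s4}, the difference $\imath(\Theta;Y(t))/n-\iota_\Theta(t)$ has second moment at most $1/n$. The RVs $\iota_\Theta(t)$ are bounded in $L^1$, their negative parts have mean at most $1/n$, and
\[
\E\iota_{(J,S)}(t_1)=\tfrac1nI(J,S;X)\le R_L+R_S+o(1).
\]

Enumerate a dense set of levels containing $t_1$, and fix $m$. Markov's inequality and the pigeonhole principle give events, of probability bounded below for large $n$, with two properties. First, $\iota_{(J,S)}(t_1)\le R_L+R_S+1/m$. Second, each $\iota_\Theta(t)$ at the first $m$ levels is within $1/m$ of a constant. Let $m\to\infty$ so slowly that \eqref{mu} holds.

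By \eqref{s3} and \eqref{s4}, the increment of $\imath(\Theta;Y(\cdot))/n$ from $t$ to $t'$ lies between $0$ and $\frac12\log\frac{1-t}{1-t'}$ in the sense of $\lesssim$. So the constants are bounded, and they converge along a diagonal subsequence. Their limits obey the same increment bounds and extend continuously to $\Phi$ and $\Psi$. Sandwiching gives (a) at every level. Including $1_B$ changes an information density by $O(1)$ in $L^1$.

(b) The slope bound and the bound on $\Phi(t_1)$ hold by construction. Since $S$ is independent of $Y$, we have $\imath(J,S;Y(t))\le-\log P(J|S)$. This exceeds $\log M_J+u$ with probability at most $e^{-u}$, so $\Phi\le R_J$.

The sets $\bigcup_s\Omega(i,s)$ are disjoint. Given the database, the probe of individual $i$ has density $e^{\imath(J(i);z)}$ with respect to the standard Gaussian measure. Averaging over $i$ gives $\Pr\{\imath(J;Z)\le\log M_I-u\}\le\epsilon_n+e^{-u}$. Taking $u=\sqrt n$ shows that $\Psi(t_0)\ge R_I$.

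(c) We have $\E[\|Y(t)\|^2|B]=n+o(n)$. By (a), $e^{-2\Phi(t)}$ is therefore the limit of the geometric mean, with weights $P(l|B)$, of the entropy powers of $Y(t)$ given $L=l$. Costa's theorem \cite{costa} says that the entropy power $\mathsf P_l(v)$ of $Y+\sqrt vN$ given $L=l$ is concave in $v$. Hence $t\,\mathsf P_l((1-t)/t)$ is concave in $t$. Weighted geometric means of positive concave functions are concave, and so are their limits.

(d) By \eqref{s2} and Jensen's inequality,
\[
(t'-t)\frac{\|\sigma_t^L\|^2}{2t}\le\E\Big[\int_t^{t'}\frac{\|\sigma_x^L\|^2}{2x}dx\,\Big|\,Y(t),L\Big].
\]
By \eqref{s3} and (a), the right side divided by $n$ is $\lesssim\Phi(t')-\Phi(t)$ on $B$. Let $t'\downarrow t$.

(e) Stam's inequality \cite{stam} says that entropy power times Fisher information is at least $n$. Apply it to $Y(t)$ given each value of $\tilde J$ in $B$. By \eqref{s4}, the mean Fisher information is
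\[
\E[\|\sigma_t^{\tilde J}-Y(t)\|^2|B]=\E[\|\sigma_t^{\tilde J}\|^2|B]+n+o(n).
\]
The geometric mean of the entropy powers tends to $e^{-2\Psi(t)}$. The inequality of arithmetic and geometric means finishes the proof.\qed

\step{Comparison With a Gaussian Test Channel}
Fix $\bar t,\gamma\in(0,1)$ and $\lambda\ge1$ such that
\begin{equation}
2\bar t\,\Phi'(\bar t)\le\lambda\frac{\gamma^2}{1-\gamma^2}.\label{lam}
\end{equation}
Take a linear space of Gaussian vectors containing standard vectors $A$ and $A'$. Given all these vectors, draw $L$ and $L'$ independently from the laws $P(\cdot|Y(\bar t)=A)$ and $P(\cdot|Y(\bar t)=A')$. Primes mark the objects determined by $L'$. If a standard vector $T$ of the space has $\cov(T,A)=c>0$, then $(L,T)$ has the law of $(L,Y(c^2\bar t))$.

The \emph{reference variables} are
\[
U=\gamma A+\sqrt{1-\gamma^2}\,N,\qquad U'=\gamma A'+\sqrt{1-\gamma^2}\,N',
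\]
where $N$ and $N'$ are standard and independent of each other and of the space.

\begin{lemma}\label{lemT}
Let $T$ and $O=(O_1,\dots,O_m)$ belong to the space, and let $v$ be the variance of the projection of $T$ on $(O,U,U')$. For each $\varepsilon>0$,
\[
\E\Big[\Big(\tfrac1n\big\|\E[T|O,L,L']\big\|^2-(\lambda+\varepsilon)v\Big)^+1_{B\cap B'}\Big]\le v\cdot O(n^{-1/2}),
\]
uniformly in $T$ and $O$. The same holds with $L'$, $U'$ and $B'$ deleted.
\end{lemma}
\noindent(Proof)\quad Write the projection as $T_1+aN+a'N'$, with $T_1$ in the space. Then $v=\cov(T_1,T_1)+a^2+a'^2$. The vector $T_0=T-T_1$ is independent of $O$. Since $T_0-aN-a'N'$ is orthogonal to $U$ and $U'$,
\[
\cov(T_0,A)=a\beta,\qquad\cov(T_0,A')=a'\beta,\qquad\beta=\sqrt{1-\gamma^2}/\gamma .
\]
Let $\sigma$ and $\sigma'$ be the scores of $L$ at $A$ and of $L'$ at $A'$. Gaussian integration by parts against $P(l|A)P(l'|A')$, with $O$ held fixed, gives
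\begin{equation}
\E[T_0|O,L,L']=\E\big[\cov(T_0,A)\sigma+\cov(T_0,A')\sigma'\,\big|\,O,L,L'\big].\label{stein}
\end{equation}
Thus $T$ has the same conditional mean as $\xi=T_1+a\beta\sigma+a'\beta\sigma'$.

Given the Gaussian vectors, $\sigma$ and $\sigma'$ are independent and centered, with bounded covariance matrices by \eqref{s4}. So the cross terms in $\|\xi\|^2/n$ have $L^1$ norm $v\cdot O(n^{-1/2})$, as does the deviation of $\|T_1\|^2/n$ from its mean. By Lemma~\ref{lemP}(d) and \eqref{lam}, both $\beta^2\|\sigma\|^2/n$ and $\beta^2\|\sigma'\|^2/n$ are $\lesssim\lambda$ on $B\cap B'$. The claimed bound therefore holds for $\xi$, and by Jensen's inequality for its conditional mean. For the last statement, omit the primed terms.\qed

\medskip
We use this lemma with the following inequality. Let $Z_\omega$ be a differentiable path of random vectors with bounded mean square velocity, and let $h$ be a random $1$-Lipschitz function. If $Z_\omega$, $h$ and an event $E$ are all determined by a $\sigma$-field $\mathcal G_\omega$, then
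\begin{equation}
\E[h(Z_b)-h(Z_a)|E]\le\int_a^b\E\Big[\big\|\E[\dot Z_\omega|\mathcal G_\omega]\big\|^2\Big|E\Big]^{1/2}d\omega.\label{path}
\end{equation}
For smooth $h$, differentiate and take the conditional expectation inside $\langle\nabla h(Z_\omega),\dot Z_\omega\rangle$. Mollification gives the general case. Independent randomness used by $h$ can be added to $\mathcal G_\omega$ without changing the right side.

\step{Two Consequences of Unique Decoding}

\begin{lemma}\label{lemL}
Let $\widehat Z$ be a function of $(J,Y(t))$ and fresh randomness. If
\[
\limsup\E[h_{1,S}(\widehat Z)|B]/\sqrt n<\sqrt{2D},
\]
then $\Phi(t)-\Psi(t)\ge R_S$.
\end{lemma}
\noindent(Proof)\quad List the secrets $s$ for which $\Omega(1,s)$ contains a point $z_s$ with $\|z_s-\widehat Z\|<\sqrt{2nD}$. The vectors $z_s-\widehat Z$ have pairwise negative inner products, so the list has at most $n+1$ entries \cite{rankin}. By Markov's inequality, it contains $S$ with probability bounded below, given $B$.

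The probability that $S$ is listed while $P(S|J,Y(t))<n^{-3}$ is at most $(n+1)n^{-3}=o(\mu_n)$. Also $-\frac1n\log P(S|J)\to R_S$ in probability given $B$, by \eqref{mu}. So, with conditional probability bounded below,
\[
\imath(J,S;Y(t))-\imath(J;Y(t))=\log\frac{P(S|J,Y(t))}{P(S|J)}\ge nR_S-o(n).
\]
Lemma~\ref{lemP}(a) gives the claim.\qed

\begin{lemma}\label{lemC}
Suppose that $(L,Z)$ has its true law, that $(L,Z,L',Z')$ has the same law as $(L',Z',L,Z)$, and that $\Pr(B\cap B')\ge\mu_n^2$. If $\imath(J';L,Z)/n\lesssim R$ on $B\cap B'$ for some $R<R_I$, then
\[
\E[h(Z')-h(Z)|B\cap B']\ge2\sqrt{nD}-o(\sqrt n)
\]
for a $1$-Lipschitz function $h$ determined by $(L,L')$ and fresh randomness.
\end{lemma}
\noindent(Proof)\quad Choose distinct positions $W,W'$ uniformly, store $J,J'$ there, and fill the other positions with independent ordinary templates. Given $W'=j$, the law of $(W,L,Z,\boldsymbol J)$ has density $\ell_j=e^{\imath(J'=J(j);L,Z)}$ with respect to its law in the real system with uniform $W$.

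In the real system, given $(W,L,Z)$, the $\ell_j$ with $j\ne W$ are independent and have mean one. Hence
\[
\bar\ell=\frac1{M_I-1}\sum_{j\ne W}\ell_j1\{\ell_j\le M_I\}
\]
has second moment at most $1+M_I/(M_I-1)\le3$. By the Cauchy--Schwarz inequality, in the planted system,
\[
\Pr\{Z\notin\Omega(W,S),\ \imath(J';L,Z)\le\log M_I\}\le\sqrt{3\epsilon_n}=o(\mu_n^2).
\]
So $Z\in\Omega(W,S)$ with probability tending to one given $B\cap B'$. By symmetry, the same holds for $Z'\in\Omega(W',S')$. Take $h=h_{W,S}$.\qed

\step{Analyses of Template and Privacy-Leakage Rates}
Assume now that $R_I>r$. Constants $c_1,c_2,\dots$ depend only on $(r,\rho_1,\rho_2)$. We write $o_D(1)$ for a quantity that tends to zero with $D$, at a speed depending only on $(r,\rho_1,\rho_2)$. Limits in $n$ are taken with $D$ fixed.

Let $\theta\in[0,1)$ be the largest number satisfying the constraints on $R_J$ and $R_L$ in $\mathcal A(D)$, and put $p=\rho\sqrt\theta$. Suppose, for a contradiction, that
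\begin{equation}
R_I+R_S>G(p,D).\label{contra}
\end{equation}
Define
\[
\Phi_0(t)=-\tfrac12\log(1-\theta t),\qquad\eta=\Phi_0-\Phi,\qquad\delta=\eta(t_0),\qquad\bar t=\tfrac12(t_0+t_1).
\]

The function $\chi(t)=e^{-2\Phi(t)}-(1-\theta t)$ is concave and vanishes at $0$. One of the two constraints defining $\theta$ is tight. By Lemma~\ref{lemP}(b), either $\chi(1^-)\ge0$ or $\chi(t_1)\ge0$. In both cases $0\le\chi\le1$ on $[0,t_1]$. For $0<t<t_1$, concavity then gives
\[
|\chi'(t)|\le\frac{\chi(t)}{\min\{t,t_1-t\}},\qquad\chi(t)\le\chi(t_0)\max\Big\{\frac t{t_0},\frac{t_1-t}{t_1-t_0}\Big\}.
\]
Since $\eta=\frac12\log(1+\chi/(1-\theta t))$, we have $\delta\ge\chi(t_0)/4\ge0$ and
\begin{equation}
|\eta'(t)|\le c_1\delta\qquad(t_0/2\le t\le\bar t).\label{eta}
\end{equation}

Apply Lemma~\ref{lemL} with $\widehat Z=Z$, and use $\Psi(t_0)\ge R_I$. This gives
\[
R_I+R_S\le\Phi(t_0)=G(p,0)-\delta .
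\]
In particular $p^2\ge1-e^{-2r}$, and \eqref{contra} and \eqref{lip} give $\delta\le c_0\sqrt D$. As $\Phi_0'$ is bounded below, \eqref{eta} shows that \eqref{lam} holds with
\begin{equation}
\gamma=\sqrt{\theta\bar t},\qquad\lambda=1+c_2\delta=1+o_D(1).\label{gl}
\end{equation}

Take $\lambda'>\lambda$, to be chosen close to $\lambda$ at the end. Put $D'=D/\lambda'$, let $(q,\kappa)$ be a minimizer for $\Gamma(p,D')$, and put $t_2=q^2/\theta\le t_0$. By Lemma~\ref{lemG}, uniformly in $\lambda'$,
\begin{equation}
q=p+o_D(1),\qquad\kappa=p^2+o_D(1),\qquad t_2=t_0+o_D(1).\label{near}
\end{equation}

\step{Analysis of Secrecy Rate}
We show that, for small $D$,
\begin{equation}
\Phi(t_2)-\Psi(t_2)\ge R_S.\label{secret}
\end{equation}
A template that identifies its owner also predicts part of the displacement from level $t_2$ to level $t_0$. Subtracting that part provides the margin required by Lemma~\ref{lemL}.

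With $N_1$ fresh and standard, put $Z_\omega=A\cos\omega+N_1\sin\omega$. Define $\omega_0\le\omega_2$ in $(0,\pi/2)$ by $\gamma\cos\omega_0=p$ and $\gamma\cos\omega_2=q$. Then $Z_{\omega_0}$ and $Z_{\omega_2}$ have levels $t_0$ and $t_2$. Also $\sin^2\omega_0=1-t_0/\bar t$ and
\begin{equation}
\omega_2-\omega_0\le\frac{p-q}{\gamma\sin\omega_0}\le\frac{\sqrt{2D(1-\kappa)}}{\gamma\sin\omega_0}.\label{angle}
\end{equation}

Let $t_3=t_0-r(1-t_0)$. The slope bound and $\Psi(t_0)>r$ give $t_3\ge t_0/2$ and $\Psi(t_3)\ge r/2$. For small $D$, the ratio $t_3/t_2$ is bounded away from one. Let $V$ be the observation of $Z_{\omega_2}$ at level $t_3/t_2$, so that $(L,V)$ has the law of $(L,Y(t_3))$.

For $\omega\in[\omega_0,\omega_2]$ put $H_\omega=\E[\dot Z_\omega|V,\tilde J]$. We have $\cov(\dot Z_\omega,A)=-\sin\omega$, and $c_\omega:=\cov(\dot Z_\omega,V)$ is nonnegative and $o_D(1)$. Integration by parts as in \eqref{stein}, followed by \eqref{s2}, gives
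\[
H_\omega=c_\omega V-\Big(\frac{\sin\omega}{\cov(V,A)}+c_\omega\Big)\sigma_{t_3}^{\tilde J},
\]
where the score is evaluated at $V$. By Lemma~\ref{lemP}(e),
\begin{equation}
\liminf\tfrac1n\E[\|H_\omega\|^2|B]\ge r\sin^2\omega_0-o_D(1).\label{gain}
\end{equation}

At $\omega=\omega_2$, the vector $V$ adds nothing to the projection of $\dot Z_\omega$ on $(Z_\omega,U)$. The covariance matrix of $(Z_\omega,V,U)$ is uniformly nonsingular. Therefore, throughout $[\omega_0,\omega_2]$, the projection of $\dot Z_\omega$ on $(Z_\omega,V,U)$ has variance $\gamma^2\sin^2\omega_0/(1-p^2)+o_D(1)$. Lemma~\ref{lemT}, \eqref{gl}, \eqref{gain} and the Pythagorean theorem yield
\begin{equation}
\limsup\tfrac1n\E\Big[\big\|\E[\dot Z_\omega|Z_\omega,V,L]-H_\omega\big\|^2\Big|B\Big]\le\gamma^2\sin^2\omega_0\Big(\frac1{1-p^2}-r+o_D(1)\Big).\label{speed}
\end{equation}

Apply \eqref{path} to $h_{1,S}$ and the path $Z_\omega-\int_{\omega_0}^\omega H_x\,dx$, conditioning on $(Z_\omega,V,L)$. The path starts at an ordinary probe, where $h_{1,S}$ has conditional mean $o(\sqrt n)$ by \eqref{mu}. On $B$, its end point $\widehat Z$ is a function of $(J,Z_{\omega_2})$ and fresh noise. By \eqref{near}, \eqref{angle} and \eqref{speed},
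\[
\limsup\tfrac1n\E[h_{1,S}(\widehat Z)|B]^2\le2D\big(1-r(1-t_0)+o_D(1)\big)<2D
\]
for small $D$. Lemma~\ref{lemL} proves \eqref{secret}.

\step{Analysis of Identification Rate}
We construct the pair for Lemma~\ref{lemC}. Take standard Gaussian vectors $A,A',Z$ with
\[
\cov(A,A')=\kappa/\gamma^2,\qquad\cov(Z,A)=p/\gamma,\qquad\cov(Z,A')=q/\gamma .
\]
As $D\to0$, these numbers tend to $t_0/\bar t$, $\sqrt{t_0/\bar t}$ and $\sqrt{t_0/\bar t}$. So the covariance matrix is uniformly positive definite for small $D$. Write $Z=a_1A+a_2A'+N_0$, with $N_0$ independent of $(A,A')$, and put $Z'=a_2A+a_1A'+N_0$.

Generate $L,L',U,U'$ as before Lemma~\ref{lemT}. The marginal and symmetry conditions of Lemma~\ref{lemC} hold. Since $\kappa\ge0$, the vectors $A,A'$ are conditionally i.i.d.\ given a suitable Gaussian vector, so $\Pr(B\cap B')\ge\mu_n^2$. The reference variables satisfy
\[
\cov(U,Z)=p,\qquad\cov(U',Z)=q,\qquad\cov(U,U')=\kappa .
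\]

\medskip
\emph{The two probes are close.} Put $\Sigma=(Z+Z')/2$ and $\Delta=(Z-Z')/2$. The projection of $\Delta$ on $(U,U')$ is
\[
\widehat\Delta=\frac{p-q}{2(1-\kappa)}(U-U'),
\]
whose variance is $(p-q)^2/(2(1-\kappa))\le D'$. Let $N_2$ be fresh, with the same variance as $\Delta-\widehat\Delta$. The path
\[
Z_\omega=\Sigma+\Delta\cos\omega+N_2\sin\omega\qquad(0\le\omega\le\pi)
\]
joins $Z$ to $Z'$. Its velocity is
\[
\dot Z_\omega=-\widehat\Delta\sin\omega+\big[N_2\cos\omega-(\Delta-\widehat\Delta)\sin\omega\big].
\]
The bracket is orthogonal to $U$ and $U'$ by construction, and to $\Sigma$ by symmetry. It is orthogonal to $\Delta\cos\omega+N_2\sin\omega$ by the choice of the variance of $N_2$. So the projection of $\dot Z_\omega$ on $(Z_\omega,U,U')$ has variance at most $D'\sin^2\omega$. By Lemma~\ref{lemT} and \eqref{path}, every $h$ as in Lemma~\ref{lemC} satisfies
\begin{equation}
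\limsup\tfrac1{\sqrt n}\E[h(Z')-h(Z)|B\cap B']\le2\sqrt{\lambda D'}<2\sqrt D.\label{close}
\end{equation}

\medskip
\emph{The planted pair goes unnoticed.} Let $\nu=\kappa/(pq)$. By Lemma~\ref{lemG} and \eqref{near}, $\nu\le1$ and $\nu=1-o_D(1)$. The noisier observation $\tilde Z=Z(\nu)$ satisfies
\[
\cov(\tilde Z,A)\cov(\tilde Z,A')=\cov(A,A').
\]
Thus $A$ and $A'$ are independent given $\tilde Z$, and so are $L$ and $L'$. It follows that
\begin{equation}
\imath(L';L,Z)=\big[\imath(L,L';Z)-\imath(L,L';\tilde Z)\big]+\imath(L;\tilde Z)-\imath(L;Z)+\imath(L';\tilde Z).\label{split}
\end{equation}
Each of the last three terms concerns one individual and is given by Lemma~\ref{lemP}(a).

To bound the bracket, let $v_*$ be the variance of the projection of $Z$ on $(U,U')$. It is bounded away from one. The projection of $\sqrt t(Z-\sqrt tZ(t))/(1-t)$ on $(Z(t),U,U')$ has variance $v_*t/(1-v_*t)$. Apply Lemma~\ref{lemT} to \eqref{s1} with $\Theta=(L,L')$, and integrate using \eqref{s3}. On $B\cap B'$, the bracket divided by $n$ is $\lesssim\lambda K$, where
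\[
K=\int_\nu^1\frac{v_*\,dt}{2(1-v_*t)}=\frac12\log\frac{1-v_*\nu}{1-v_*}=o_D(1).
\]
The identity \eqref{split} also holds for the mutual informations of the reference variables. There it reads
\[
G(p,D')=K+\Phi_0(\nu t_0)-\Phi_0(t_0)+\Phi_0(\nu t_2).
\]
Consequently, on $B\cap B'$,
\begin{align}
\tfrac1n\imath(L';L,Z)&\lesssim G(p,D')+(\lambda-1)K+\eta(t_0)-\eta(\nu t_0)-\eta(\nu t_2)\nonumber\\
&\overset{\rm(a)}{\le}G(p,D')-\delta\,(1-o_D(1))\nonumber\\
&\overset{\rm(b)}{\le}G(p,D)+c_0\sqrt D\,(\lambda'-\lambda)-\delta\,(1-o_D(1)),\label{key}
\end{align}
where
\begin{enumerate}
\item[(a)] follows from \eqref{eta} and $\lambda-1=c_2\delta$,
\item[(b)] follows from \eqref{lip} and $\sqrt D-\sqrt{D'}\le\sqrt D(\lambda'-\lambda+c_2\delta)$.
\end{enumerate}
Fix $D_0$ so that the preceding estimates hold and the factor $1-o_D(1)$ in \eqref{key} is nonnegative. Then use \eqref{contra} to choose $\lambda'$ so that the right side of \eqref{key} is smaller than $R_I+R_S$.

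It remains to remove the second individual's secret. By \eqref{dp}, conditionally on $J'$,
\[
\imath(L';L,Z)-\imath(J';L,Z)\ge\imath(L';Z)-\imath(J';Z),
\]
up to an error that is $O(1)$ in $L^1$. The pair $(L',Z)$ has level $t_2$. On $B'$, the right side divided by $n$ is therefore $\approx\Phi(t_2)-\Psi(t_2)$, which is at least $R_S$ by \eqref{secret}.

Hence $\imath(J';L,Z)/n\lesssim R$ on $B\cap B'$ for some $R<R_I$, and Lemma~\ref{lemC} contradicts \eqref{close}. So \eqref{contra} is false and the tuple lies in $\mathcal A(D)$. Since $\mathcal A(D)$ is closed, the theorem follows.\qed

\section{Proof of Theorem \ref{th2}}\label{sec5}

Achievability follows from $\mathcal A(D)\subseteq\mathcal R(D)$ by letting $\theta\to1$. For the converse, take an achievable tuple with $R_I>0$ and apply Lemma~\ref{lemP}.

\step{Analysis of Identification Rate}
Fix $0<D'<D$ and a minimizer $(q,\kappa)$ for $\Gamma'=\Gamma(\rho,D')$. As $\Gamma'<1$, there are standard Gaussian vectors with $\cov(Y,Z)=\rho$, $\cov(Y',Z)=q$ and $\cov(Y,Y')=\kappa\ge0$. Put
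\[
Z'=Z-\frac{\rho-q}{1-\kappa}(Y-Y').
\]
The joint law is symmetric in $(Y,Z)$ and $(Y',Z')$, and $Z-Z'$ has variance at most $4D'$. Generate $L$ and $L'$ independently from $Y$ and $Y'$. Then $\Pr(B\cap B')\ge\mu_n^2$ and $\E[\|Z-Z'\|\,|B\cap B']\le2\sqrt{nD'}+o(\sqrt n)$. So the conclusion of Lemma~\ref{lemC} fails.

The normalized projection of $Y'$ on $(Y,Z)$ is an observation of $Y'$ at level $\Gamma'$, and it is a sufficient statistic of $(L,Y,Z)$ for $J'$. By \eqref{dp}, $\imath(J';L,Z)/n\lesssim\Psi(\Gamma')$ on $B'$. Lemma~\ref{lemC} therefore forces $R_I\le\Psi(\Gamma')$. Letting $D'\uparrow D$ and using the slope bound, we get
\begin{equation}
R_I\le\Psi(\Gamma)\le C.\label{id}
\end{equation}

\step{Analysis of Secrecy Rate}
Let $Z_\omega=Y\cos\omega+N\sin\omega$, with $N$ fresh and standard, and let $\omega_2=\arccos\sqrt\Gamma$. Put $V=Z_{\omega_2}$. The vector
\[
Z=Z_{\omega_2-\tau}=V\cos\tau-\dot Z_{\omega_2}\sin\tau
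\]
is an ordinary probe. By \eqref{s1}, $\E[\dot Z_{\omega_2}|V,\tilde J]=-\sigma_\Gamma^{\tilde J}\tan\omega_2$. For $\widehat Z=\E[Z|V,J,B]$, Lemma~\ref{lemP}(e) and \eqref{id} give
\[
\limsup\tfrac1n\E[\|Z-\widehat Z\|^2|B]\le\Big(1-\frac{1-\Gamma}\Gamma(e^{2R_I}-1)\Big)\sin^2\tau=\frac{1-e^{-2(C-R_I)}}{\Gamma}\sin^2\tau .
\]
Under \eqref{cond} this is smaller than $2D$. Since $\E[h_{1,S}(Z)|B]=o(\sqrt n)$, Lemma~\ref{lemL} applies at level $\Gamma$. It gives $R_S\le\Phi(\Gamma)-\Psi(\Gamma)\le C-R_I$.\qed

\section{Conclusion and Future Works}\label{sec6}

For the Gaussian CS-BIS, a GV-type rate is exactly optimal against an adversary who knows everything, provided that the identification rate exceeds a given positive number and the budget is small enough. This holds for the whole trade-off with template size and privacy-leakage. Without those two constraints, the identification capacity is $G(\rho,D)$ up to the budget $\rho^2/2$ at which it vanishes, and the sum rate is $G(\rho,D)$ under condition \eqref{cond}.

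Three questions remain. We have not computed $D_0$, and we do not know the region of four rates for large budgets. For fixed $D$, we have not settled identification rates near zero, where the margin in \eqref{speed} disappears; this includes the single-user problem, which is a sphere-packing problem with added noise. Finally, Lemma~\ref{lemT} relies on Gaussian integration by parts, and a counterpart for finite alphabets would be needed to treat the discrete model of \cite{vy}.

\begin{thebibliography}{99}
\bibitem{willems} F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz, ``On the capacity of a biometrical identification system,'' in \emph{Proc. IEEE ISIT}, 2003.
\bibitem{tuncel} E. Tuncel, ``Capacity/storage tradeoff in high-dimensional identification systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{itw} T. Ignatenko and F. Willems, ``Fundamental limits for privacy-preserving biometric identification systems that support authentication,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
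\bibitem{onur} O. G\"unl\"u and G. Kramer, ``Privacy, secrecy, and storage with multiple noisy measurements of identifiers,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 13, 2018.
\bibitem{vy} V. Yachongka and H. Yagi, ``Fundamental limits of identification system with secret binding under noisy enrollment,'' arXiv:1905.03598, 2019.
\bibitem{yyo} V. Yachongka, H. Yagi, and Y. Oohama, ``Biometric identification systems with noisy enrollment for Gaussian source,'' arXiv:2010.10799, 2020.
\bibitem{sharif} M. Sharif, S. Bhagavatula, L. Bauer, and M. K. Reiter, ``Accessorize to a crime: Real and stealthy attacks on state-of-the-art face recognition,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{jw} A. Juels and M. Wattenberg, ``A fuzzy commitment scheme,'' in \emph{Proc. ACM CCS}, 1999.
\bibitem{blachman} N. Blachman, ``On the capacity of a band-limited channel perturbed by statistically dependent interference,'' \emph{IRE Trans. Inf. Theory}, vol. 8, 1962.
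\bibitem{zvjs} Y. Zhang, S. Vatedka, S. Jaggi, and A. Sarwate, ``Quadratically constrained myopic adversarial channels,'' arXiv:1801.05951, 2018.
\bibitem{ayz} R. Ahlswede, E.-H. Yang, and Z. Zhang, ``Identification via compressed data,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{icw} A. Ingber, T. Courtade, and T. Weissman, ``Compression for quadratic similarity queries,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``On the capacity of the arbitrarily varying channel for maximum probability of error,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 57, 1981.
\bibitem{bcm} A. N. Bhagoji, D. Cullina, and P. Mittal, ``Lower bounds on adversarial robustness from optimal transport,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{ov} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
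\bibitem{rankin} R. A. Rankin, ``The closest packing of spherical caps in $n$ dimensions,'' \emph{Proc. Glasgow Math. Assoc.}, vol. 2, 1955.
\bibitem{costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol. 2, 1959.
\bibitem{kailath} T. Kailath, ``A general likelihood-ratio formula for random signals in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, 1969.
\bibitem{vw} K. Venkat and T. Weissman, ``Pointwise relations between information and estimation in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\end{thebibliography}
\end{document}
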